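# Federated Averaging over Noisy Massive MIMO Links: Energy Lower Bound and Order-Optimal Design for Least Squares

Claude

*Autonomous unpublished manuscript*

***Abstract*—When model weights are sent uncoded under a power constraint, the noise on them is proportional to their own power. We determine how much energy federated averaging then needs when its learning rates, numbers of local steps, receive gains and transmit powers are all optimized. We consider $N\ge2$ users with heterogeneous least-squares losses in dimension at least six, exact gradients, condition number $\kappa$, and bounded optimum and heterogeneity. Schedules are fixed in advance and common to all users, and only the current model passes between rounds. For large $\kappa$ and small $\epsilon$, the least sum of uplink and downlink signal-to-noise ratios that guarantees mean-squared error $\epsilon$ is, up to absolute constants,**

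$$\frac{\kappa}{N\epsilon}+\frac{\kappa\log\kappa}{N\sqrt{\epsilon}}+\frac{\kappa}{\sqrt{N\epsilon}}.$$

**The lower bound allows unlimited local steps, while the matching design uses one step per round and a recursive pattern of power spikes. Constant power, and the increasing profile of Mu, Garg and Ratnarajah, need $\Omega(\kappa^{5/4}/\sqrt{N\epsilon})$.**

***Index Terms*—Energy lower bound, federated learning, massive MIMO, power control.**

## I. Introduction

In federated learning (FL), users train a model locally and a base station (BS) averages the results [1]. Over a wireless network, both the uplink (UL) and the downlink (DL) distort the model. Mu, Garg and Ratnarajah [2] analyze this process in a massive multi-input multi-output (MIMO) cell with zero-forcing (ZF) receivers. They propose to lower its cost by varying the transmit power and the number of local steps during training. We ask how far such tuning can go.

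The answer depends on a feature of their link model. A transmitter divides the weights by their standard deviation $\sigma_w$, so the equalized noise has variance proportional to $\sigma_w^2$. The analysis in [2] treats $\sigma_w^2$ as a constant. However, noise enlarges the weights, and larger weights receive more noise. Long learning steps, which shorten training, strengthen this feedback.

### A. Earlier work

*1) Power control:* Wei and Shen [3] show that a signal-to-noise ratio (SNR) growing as $t^2$ preserves the $\mathcal O(1/T)$ rate when whole models are sent. Cao et al. [4] choose UL powers by optimizing a convergence bound. Upadhyay and Hashemi [5] give sufficient SNR schedules for non-convex losses and leave lower bounds to future work.

*2) Noise proportional to the model:* The same noise law appears in gradient descent with compressed iterates [6]. The closest guarantee we know is the distributed bound of Chraibi et al. [7], which covers smooth strongly convex losses with a noiseless DL. With learning rate $1/L$, it gives energy $\mathcal O(\kappa^2\log(1/\epsilon)/(N\epsilon))$ in our units. Both [3] and [7] also study differential transmission, which uses memory across rounds and is outside our model.

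*3) Long steps and round complexity:* Chebyshev learning rates solve quadratic problems in about $\sqrt\kappa$ steps. Stable orderings appear in [8], [9], the latter using the van der Corput sequence. Agarwal, Goel and Zhang [10] bound all partial products of a fractal ordering under additive noise, and our Lemma 7 is a variant of their bound. The need for about $\sqrt\kappa$ rounds on heterogeneous quadratics is known [11]. Our hard instances use nearly parallel rank-one Hessians, an idea from Patel et al. [12].

### B. Contributions

For the least-squares problems and schemes of Section II, we prove the following.

1) *Energy lower bound:* No scheme improves on the expression in the abstract by more than a constant factor. Its first two terms are needed on each link, even if the other link is noiseless. The logarithm arises because energy must be concentrated on each of about $\log\kappa$ time scales.

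2) *Matching design:* An explicit schedule attains the bound in $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ rounds. For fixed $N$ and $\epsilon$, it lowers the $\kappa^2$ energy obtained from [7] to $\kappa\log\kappa$.

3) *Necessity of spikes:* For fixed $N$ and $\epsilon$, every power profile with bounded peak-to-average ratio, including that of [2], loses a factor $\Omega(\kappa^{1/4}/\log\kappa)$.

*Organization:* Section II gives the model, Section III the lower bound, and Section IV the design. Section V concludes, and the appendices contain the proofs.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $\preceq$ is the semidefinite order. An overline denotes the average over users. The letters $c,C$ denote positive absolute constants that may change from line to line. For a positive integer $m$, $[m]$ is the largest power of two dividing $m$.

## II. System Model

User $k\in\{1,\dots,N\}$ has a quadratic loss $F_k$ on $\mathbb R^W$, with minimizer $\theta_k$ and Hessian $A_k$ satisfying $\mu I\preceq A_k\preceq LI$. The Hessians need not commute. We normalize $L=1$, so that $\kappa=1/\mu$. The global loss $F=\overline{F_k}$ has Hessian $A=\overline{A_k}$ and minimizer $w^*$.

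As in [2], heterogeneity is measured by $\Gamma=F(w^*)-\overline{F_k(\theta_k)}$. An instance is *admissible* if
$$\|w^*\|\le1,\qquad \Gamma\le\mu .$$
Training starts from $w_0=0$, and round $r=1,\dots,T$ proceeds as follows.

### A. Downloading the model

User $k$ receives $w_{r-1}+z^k_{r,DL}$. Given the past, the noises are independent across users, with
$$z^k_{r,DL}\sim\mathcal N\Big(0,\frac{\|w_{r-1}\|^2}{W\rho^{DL}_r}I\Big).$$

### B. Local training

The user computes
$$v_r^k=\varphi_r(A_k)\,(w_{r-1}+z^k_{r,DL})+\chi_r(A_k)\,\theta_k, \tag{1}$$
where $\varphi_r,\chi_r$ are arbitrary real functions.

Running $S_r$ gradient steps with rates $\eta_{r,i}$ gives $\varphi_r(\lambda)=\prod_{i\le S_r}(1-\eta_{r,i}\lambda)$ and $\chi_r=1-\varphi_r$. Equation (1) also covers proximal steps, weight decay and scalar receive gains. Under channel hardening, such a gain is what separates minimum mean-squared-error combining from ZF.

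### C. Uploading and aggregation

The BS forms $w_r=\overline{v_r^k+z^k_{r,UL}}$. Given the past, these noises are also independent across users, with
$$z^k_{r,UL}\sim\mathcal N\Big(0,\frac{\|v_r^k\|^2}{W\rho^{UL}_r}I\Big).$$
Only second moments enter the proofs. The results are therefore unchanged if transmitters normalize by expected power.

### D. Energy

A *scheme* is a deterministic choice of $T$ and of $(\varphi_r,\chi_r,\rho_r^{UL},\rho_r^{DL})_{r\le T}$. It may depend on $\kappa,N,W,\epsilon$. It is *$\epsilon$-accurate* if $\mathbb E\|w_T-w^*\|^2\le\epsilon$ on every admissible instance. Its energy is
$$\mathcal E=\mathcal E_{UL}+\mathcal E_{DL}=\sum_r\rho_r^{UL}+\sum_r\rho_r^{DL}.$$

The hardened ZF links of [2, Sec. III] have $\rho^{UL}=P_{UL}N_{BS}/(N_D\sigma^2)$ and $\rho^{DL}=P_{DL}/\sigma^2$. Here $N_{BS}$ and $N_D$ are the antenna counts and $\sigma^2$ is the receiver noise. At a fixed load $NN_D/N_{BS}$, the physical energy $\sum_r(NP_{UL,r}+P_{DL,r})$ is thus within a constant factor of $\sigma^2\mathcal E$.

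## III. Lower Bound on the Energy

In this section, $N\ge2$, $W\ge6$, $0<\epsilon\le1/256$, and $\kappa$ exceeds a sufficiently large absolute constant. Fix an $\epsilon$-accurate scheme.

### A. Constraints from hard instances

Let $\ell_r$ be the affine function agreeing with $\varphi_r$ at $\mu$ and $1$. Define the polynomials
$$x_0=0,\qquad x_r=\ell_rx_{r-1}+\mu\chi_r(1),\qquad p_{u,t}=\prod_{u<r\le t}\ell_r .$$
For $1\le t<T$, put
$$s_t=\frac1{N\rho_t^{UL}}+\frac1{N\rho_{t+1}^{DL}},\qquad E_0=\sum_{t=1}^{T-1}\frac1{s_t}\le N\min\{\mathcal E_{UL},\mathcal E_{DL}\}. \tag{2}$$

**Lemma 1.** *For all $\lambda,\lambda',\lambda''\in\mathcal I=[2\mu,1/3]$,*
$$|x_T(\lambda)-\mu/\lambda|\le\sqrt\epsilon, \tag{3}$$
$$\sum_{1\le t<T}s_t\,x_t(\lambda)^2p_{t,T}(\lambda'')^2\le12\epsilon, \tag{4}$$
$$\sum_{1\le u<t<T}s_us_t\,x_u(\lambda)^2p_{u,t}(\lambda')^2p_{t,T}(\lambda'')^2\le144\epsilon, \tag{5}$$
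$$\sum_{t=1}^T\frac{x_{t-1}(\lambda)^2\ell_t(\lambda')^2p_{t,T}(\lambda'')^2}{N\rho_t^{DL}\rho_t^{UL}}\le144\epsilon. \tag{6}$$

*Proof:* See Appendix A. ∎

Inequality (5) expresses the feedback. Noise enters at time $u$, is amplified until time $t$, and raises the level of the noise added then.

### B. Energy on each time scale

For $1\le j<T$, consider the windows $I_i=\{(i-1)j+1,\dots,ij\}$ with $ij<T$. Put
$$\sigma_i=\sum_{t\in I_i}s_t,\qquad e^{(j)}=(j^2/\sigma_i)_i .$$
By the Cauchy–Schwarz inequality, $e_i^{(j)}\le\sum_{t\in I_i}1/s_t$.

**Lemma 2.** *For $1\le j<T$,*
$$\kappa\le C\Big(j^2+j\sqrt{\epsilon E_0}+\sqrt\epsilon\,\|e^{(j)}\|\Big).$$

*Proof:* See Appendix B. ∎

So $\|e^{(j)}\|$ must be large on many scales. The next inequality, of Hardy–Carleman type, shows that the same energy cannot serve all of them.

**Lemma 3.** *Summing over the powers of two $j<T$, we have $\sum_j\|e^{(j)}\|\le56E_0$.*

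*Proof:* See Appendix C. ∎

**Theorem 4.** *Under the assumptions of this section, every $\epsilon$-accurate scheme has $T\ge\sqrt\kappa/16$ and*
$$\min\{\mathcal E_{UL},\mathcal E_{DL}\}\ge\frac{c\kappa}{N}\Big(\frac1\epsilon+\frac{\log\kappa}{\sqrt\epsilon}\Big),\qquad \sum_r\rho_r^{UL}\rho_r^{DL}\ge\frac{c\kappa^2}{N\epsilon}. \tag{7}$$
*In particular, $\mathcal E\ge c\,\mathcal E^*$, where*
$$\mathcal E^*=\frac{\kappa}{N\epsilon}+\frac{\kappa\log\kappa}{N\sqrt\epsilon}+\frac{\kappa}{\sqrt{N\epsilon}}.$$

*Proof:* See Appendix D. ∎

The hard instances are ridge regressions. The bound therefore applies to federated averaging on any class of losses containing them, including the smooth strongly convex class of [2].

**Corollary 5.** *If, in addition, the peak SNR on one of the links is at most $\Upsilon$ times its average, then*
$$\mathcal E\ge c\,\kappa^{5/4}/\sqrt{\Upsilon N\epsilon}.$$

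*Proof:* We have $\sum_r\rho_r^{UL}\rho_r^{DL}\le\Upsilon\mathcal E^2/T$. Apply Theorem 4. ∎

The profile $P_r=P_0(1-e^{-\gamma r})$ of [2] is concave, increasing and zero at $r=0$. It therefore satisfies the corollary with $\Upsilon=2$, for every $\gamma$ and $T$.

## IV. Energy-Optimal Design

### A. One round

Each round uses one local gradient step and is described by a triple $(\eta,h,b)$. These are the learning rate $\eta\ge0$, a weight $h>0$, and a noise budget $b>0$. Both links use the SNR
$$\rho=\frac{12(1+\eta^2/h)}{Nb}+\frac{2(1+\eta)}{\sqrt{Nb}}. \tag{8}$$

**Lemma 6.** *Let $\Sigma$ and $\Sigma^+$ be the second-moment matrices of $w-w^*$ before and after such a round. Put $y=\operatorname{tr}((I+hA)\Sigma)+\|w^*\|^2+h\Gamma$. Then*
$$\Sigma^+\preceq(I-\eta A)\Sigma(I-\eta A)+\frac{by}{W}(I+hA).$$

*Proof:* See Appendix E. ∎

### B. Core learning rates

For $v=\sum_i\delta_i2^i\ge1$ with binary digits $\delta_i$, let $\xi_v=\sum_i\delta_i2^{-i-1}$. Define the rate $a_v$ and its *level* $d_v$ by
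$$a_v=1/\sin^2(\pi\xi_v),\qquad d_v=\max\{[v],[v+1]\}.$$

**Lemma 7.** *We have $a_v\le d_v^2$. For $\lambda\in[0,1]$ and $n$ a power of two,*
$$0\le\prod_{1\le v<n}(1-a_v\lambda)\le\min\{1,(n^2\lambda)^{-1}\}. \tag{9}$$
*If $1\le u\le t$ and $D=\max_{u\le m\le t}[m]$, then*
$$\prod_{u\le v<t}|1-a_v\lambda|\le\max\{1,D^2\lambda\}^2. \tag{10}$$

*Proof:* See Appendix F. ∎

### C. Recursive schedule

We surround each long step by two *guards*, which are smaller copies of the whole schedule. They damp the directions that the step amplifies.

Fix a power of two $n\ge2$ and a budget $\tau>0$. Set $a_0=0$, $d_0=n$ and $c_0=10^{-4}$. For powers of two $d\le n$, define
$$\gamma_d=(d/n)^{1/64},\qquad g_d=c_0\gamma_dd,\qquad h_d=d^2/\gamma_d^2,\qquad b_d=\tau(c_0+g_d)/n,$$
$$\tau_{d,j}=\min\Big\{\frac{\tau j}{n},\ \frac{j^2\sqrt{b_d}}{C_1h_d}\Big\}. \tag{11}$$
The absolute constant $C_1$ is fixed in Appendix G.

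**Algorithm 1: Program $\mathcal P(n,\tau)$**

For $v=0,\dots,n-1$, put $d=d_v$ and run the following *cell*:

1. *Left guard:* run $\mathcal P(j,\tau_{d,j})$ for the powers of two $2\le j\le g_d$, in decreasing order.
2. *Core round:* run one round with $(\eta,h,b)=(a_v,h_d,b_d)$.
3. *Right guard:* run the programs of step 1 again, in increasing order.

Guards are empty when $g_d<2$, so the recursion ends.

List all rounds of the program as $(\eta_r,\hat h_r,\hat b_r)$. The *residual* of a set of rounds is the product of their factors $1-\eta_r\lambda$. The *entry gain* of round $t$ is $1+\hat h_t\lambda$ times the squared residual of the earlier rounds. Its *exit gain* uses the later rounds instead.

For a probability measure $\nu$ on $[0,1]$, the *link* between rounds $u<t$ is
$$H(u,t)=\int(1+\hat h_u\lambda)(1+\hat h_t\lambda)\prod_{u<r<t}(1-\eta_r\lambda)^2\,d\nu(\lambda).$$
A *chain* is a nonempty sequence $r_1<\dots<r_m$. Its weight is $\prod_i\hat b_{r_i}\prod_{i<m}H(r_i,r_{i+1})$. Chains describe all the ways in which noise generates further noise.

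**Lemma 8.** *There are absolute constants $C_0\ge1$, $C_1$ and $\tau_0>0$ such that, for $\tau\le\tau_0$ and $\lambda\in[0,1]$, the program $\mathcal P(n,\tau)$ has these properties.*

(i) *It has at most $2n$ rounds, all $\hat h_r\le n^2$, and its residual lies in $[0,\min\{1,(n^2\lambda)^{-1}\}]$.*

(ii) *Every entry and exit gain is at most $C_0$.*

(iii) *For every $\nu$, the total weight of all chains is at most $\tau$.*

(iv) *The SNRs (8) satisfy $N\sum_r\rho_r\le Cn^2\big(1/\tau+(\log n+\sqrt N)/\sqrt\tau\big)$.*

*Proof:* See Appendix G. ∎

**Theorem 9.** *Let $\kappa\ge2$, $0<\epsilon\le1/2$, and let $N,W\ge1$. Take the power of two $n\in[2\sqrt\kappa,4\sqrt\kappa)$. For a sufficiently small absolute constant $c_1$, run $\mathcal P(n,c_14^{-i})$ for $i=1,\dots,\lceil\log_4(1/\epsilon)\rceil$. This scheme is $\epsilon$-accurate, has $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ rounds, and satisfies $\mathcal E\le C\mathcal E^*$.*

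*Proof:* See Appendix H. ∎

In the range of Theorem 4, additional local steps can therefore lower the worst-case energy by at most a constant factor. The same is true of giving the DL a higher equalized SNR than the UL.

## V. Conclusion

For the schemes and admissible least-squares problems of Section II, the least energy is $\Theta(\mathcal E^*)$ in the range of Theorem 4. For fixed $N$ and $\epsilon$, power control saves a polynomial factor in $\kappa$, but only through an unbounded peak-to-average ratio.

The constants in the design are very large, so it establishes a scaling law rather than a practical schedule. Upper bounds for non-quadratic losses and stochastic gradients are not addressed here. Neither are adaptive or user-specific schedules.

## Appendices

### A. Proof of Lemma 1

*The instance.* In a plane, give $\lfloor N/2\rfloor$ users the orthogonal projector onto one line, and give the others the projector onto a second line. As the angle between the lines grows from $0$ to $\pi/2$, the smaller eigenvalue of the average projector moves continuously from $0$ to $\lfloor N/2\rfloor/N\ge1/3$.

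Take a direct sum of $3\lfloor W/6\rfloor$ such planes, padded with zeros, to obtain projectors $\Pi_k$. Put $A_k=\mu I+(1-\mu)\Pi_k$. We can choose the angles so that each of $\lambda,\lambda',\lambda''$ is an eigenvalue of $A$ with multiplicity at least $\lfloor W/6\rfloor\ge W/12$.

Let $f$ be a unit eigenvector for $\lambda$, let $f'=\mu f/(\lambda-\mu)$, and set
$$F_k(w)=\tfrac\mu2\|w\|^2+\tfrac{1-\mu}2\|\Pi_k(w-f')\|^2 .$$
Then $\theta_k=(1-\mu)\Pi_kf'$, $\overline{\theta_k}=\mu f$ and $w^*=(\mu/\lambda)f$. Also $\Gamma\le F(0)=\mu^2/(2(\lambda-\mu))\le\mu/2$, so the instance is admissible.

*The mean.* The spectrum of $A_k$ lies in $\{\mu,1\}$. Hence $\varphi_r(A_k)=\ell_r(A_k)$, whose average is $\ell_r(A)$. Moreover $\chi_r(A_k)\theta_k=\chi_r(1)\theta_k$. Writing $\bar v_t=\overline{v_t^k}$, we get $\mathbb Ew_t=\mathbb E\bar v_t=x_t(\lambda)f$, which gives (3).

*The variance.* The noise terms are martingale differences and hence uncorrelated. We have
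$$\overline{\ell_r(A_k)^2}\succeq\ell_r(A)^2,\qquad \overline{\|v_t^k\|^2}\ge\|\bar v_t\|^2,\qquad \mathbb E\|w_t\|^2\ge\mathbb E\|\bar v_t\|^2 .$$
Adding the UL noise of round $u$ and the DL noise of round $u+1$ gives
$$\operatorname{Cov}(\bar v_t)\succeq\sum_{1\le u<t}\frac{s_u\,\mathbb E\|\bar v_u\|^2}{W}\,p_{u,t}(A)^2 .$$
Take traces and use $\mathbb E\|\bar v_u\|^2\ge x_u(\lambda)^2$. This yields
$$\mathbb E\|\bar v_t\|^2\ge x_t(\lambda)^2+\frac1{12}\sum_{u<t}s_ux_u(\lambda)^2p_{u,t}(\lambda')^2,$$
$$\epsilon\ge\frac1{12}\sum_{t<T}s_t\,\mathbb E\|\bar v_t\|^2\,p_{t,T}(\lambda'')^2 .$$
Substituting the first inequality into the second proves (4) and (5).

Finally, the DL noise of round $t$ gives $\overline{\mathbb E\|v_t^k\|^2}\ge x_{t-1}(\lambda)^2\ell_t(\lambda')^2/(12\rho_t^{DL})$. The UL noise of that round contributes at least $\overline{\mathbb E\|v_t^k\|^2}\,p_{t,T}(\lambda'')^2/(12N\rho_t^{UL})$ to the final error. Summing over $t$ proves (6). ∎

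### B. Proof of Lemma 2

Put $\alpha=2\mu$, $\beta=4\mu$ and $\Delta q=q(\alpha)-q(\beta)$. By (3),
$$\Delta x_T\ge1/8,\qquad |x_T|\le1\ \text{ on }\mathcal I. \tag{12}$$

Markov's inequality [13] states that $\max_{\mathcal I}|q'|\le(2m^2/|\mathcal I|)\max_{\mathcal I}|q|$ for polynomials of degree at most $m$. Since $|\mathcal I|\ge1/4$, the functional $\Delta$ has norm at most $16\mu m^2$ on these polynomials. By the Hahn–Banach and Riesz theorems, there is a probability measure $\nu_m$ on $\mathcal I$ such that
$$|\Delta q|\le16\mu m^2\int|q|\,d\nu_m\qquad(\deg q\le m). \tag{13}$$

For $u<t$, the polynomial $x_t-p_{u,t}x_u$ has degree less than $t-u$. Therefore
$$q_{u,t}(\lambda)=x_t(\lambda)+p_{u,t}(\lambda)\big(x_u(\alpha)-x_u(\lambda)\big)$$
has degree at most $t-u$. It satisfies $\Delta q_{u,t}=\Delta x_t-p_{u,t}(\beta)\Delta x_u$. For any $0=t_0<\dots<t_{M+1}=T$, telescoping gives
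$$\Delta x_T=\sum_{i=0}^{M}p_{t_{i+1},T}(\beta)\,\Delta q_{t_i,t_{i+1}}. \tag{14}$$

Let $M$ be the number of windows. Draw $t_i\in I_i$ independently, with $\Pr(t_i=t)=s_t/\sigma_i$. Every gap is at most $2j$, so (13) applies with $m=2j$.

For arbitrary numbers $Y_t$ and $Y_{u,t}$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_{i=1}^M|Y_{t_i}|\le\Big(\sum_i\frac1{\sigma_i}\Big)^{1/2}\Big(\sum_ts_tY_t^2\Big)^{1/2},$$
$$\mathbb E\sum_{i=1}^{M-1}|Y_{t_i,t_{i+1}}|\le\Big(\sum_i\frac1{\sigma_i\sigma_{i+1}}\Big)^{1/2}\Big(\sum_{u<t}s_us_tY_{u,t}^2\Big)^{1/2}.$$
The leading factors are at most $\sqrt{E_0}/j$ and $\|e^{(j)}\|/j^2$, respectively.

Fix $\lambda\in\mathcal I$. We bound $\mathbb E\sum_i|p_{t_{i+1},T}(\beta)\,q_{t_i,t_{i+1}}(\lambda)|$ by separating the three terms of $q$.

- The terms with $x_{t_{i+1}}(\lambda)$ contribute at most $1+\sqrt{12\epsilon E_0}/j$, by (4) and (12).
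- The other two terms vanish for $i=0$.
- For $1\le i<M$, they contribute at most $24\sqrt\epsilon\,\|e^{(j)}\|/j^2$ in total, by (5).
- For $i=M$, they contribute at most $2\sqrt{12\epsilon E_0}/j$, by (4).

Integrating against $\nu_{2j}$ and using (12)–(14),
$$\frac18\le64\mu\Big(j^2+3j\sqrt{12\epsilon E_0}+24\sqrt\epsilon\,\|e^{(j)}\|\Big).\qquad∎$$

### C. Proof of Lemma 3

For $k\in\mathbb Z$, let $n_k$ count the indices $t$ with $1/s_t\ge2^k$. Then $\sum_k2^kn_k\le2E_0$.

At least half of the indices in $I_i$ satisfy $s_t\le2\sigma_i/j$, which means $1/s_t\ge e_i^{(j)}/(2j)$. Hence at most $2n_k/j$ windows have $2^k\le e_i^{(j)}/(2j)<2^{k+1}$, and none do unless $j\le2n_k$. The corresponding entries of $e^{(j)}$ have Euclidean norm at most $4\cdot2^k\sqrt{2n_kj}$.

Summing over the powers of two $j\le2n_k$ gives at most $28\cdot2^kn_k$. The triangle inequality and a sum over $k$ finish the proof. ∎

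### D. Proof of Theorem 4

*First term.* Let $m=\lfloor\sqrt\kappa/16\rfloor$ and $\max\{0,T-m\}\le t<T$. Write $Y=p_{t,T}x_t$. The polynomial $x_T-Y$ has degree less than $m$, so (12) and (13) give
$$\frac18\le|Y(\alpha)|+|Y(\beta)|+\frac1{16}\Big(1+\int|Y|\,d\nu_m\Big).$$
Thus $\int|Y|\,d\nu'\ge1/48$, where $\nu'$ is the equal mixture of $\nu_m$ and the point masses at $\alpha$ and $\beta$.

This is impossible for $t=0$, so $T\ge m+1>\sqrt\kappa/16$. Integrating (4) against $\nu'$ with $\lambda''=\lambda$ gives $\sum_{t=T-m}^{T-1}s_t\le12\cdot48^2\epsilon$. By the Cauchy–Schwarz inequality, $E_0\ge cm^2/\epsilon\ge c\kappa/\epsilon$.

*Second term.* If $\epsilon E_0>\kappa^{3/2}$, then $E_0\ge\kappa\log\kappa/\sqrt\epsilon$ already. Otherwise, take a power of two $j\le\kappa^{1/8}$. For large $\kappa$ we have $j<T$ and $j^2+j\sqrt{\epsilon E_0}\le2\kappa^{7/8}$. Lemma 2 then gives $\|e^{(j)}\|\ge c\kappa/\sqrt\epsilon$.

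There are at least $\frac18\log_2\kappa$ such $j$, so Lemma 3 gives $E_0\ge c\kappa\log\kappa/\sqrt\epsilon$. With (2), this proves the first part of (7).

*Third term.* Use (14) with $t_i=i$, for which $\Delta q_{t-1,t}=x_{t-1}(\alpha)\Delta\ell_t$. By (13), (6) and the Cauchy–Schwarz inequality,
$$\frac18\le16\mu\int\sum_t|x_{t-1}(\alpha)\ell_t(\lambda)p_{t,T}(\beta)|\,d\nu_1(\lambda)\le192\mu\Big(N\epsilon\sum_t\rho_t^{UL}\rho_t^{DL}\Big)^{1/2}.$$
This is the second part of (7). The last sum is at most $\mathcal E^2$, which completes the proof. ∎

### E. Proof of Lemma 6

With $e=w-w^*$, the new error is
$$(I-\eta A)e+\overline{(I-\eta A_k)z^k_{DL}}+\overline{z^k_{UL}},$$
and the three terms have zero cross-moments. Note that $\mathbb E\|w\|^2\le2y$ and
$$\overline{(I-\eta A_k)^2}\preceq I+\eta^2A\preceq(1+\eta^2/h)(I+hA).$$
The DL term therefore has covariance at most $2y(1+\eta^2/h)(I+hA)/(WN\rho)$.

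Smoothness gives $\overline{\|\nabla F_k(w)\|^2}\le2\,\overline{F_k(w)-F_k(\theta_k)}=e^{\mathsf T}Ae+2\Gamma$. Since $v^k=w-\eta\nabla F_k(w)+(I-\eta A_k)z^k_{DL}$,
$$\overline{\mathbb E\|v^k\|^2}\le4(1+\eta^2/h)y+2(1+\eta^2)y/\rho .$$
The two noise covariances thus sum to at most
$$\Big(\frac{6(1+\eta^2/h)}{N\rho}+\frac{2(1+\eta^2)}{N\rho^2}\Big)\frac yW(I+hA).$$
By (8), each term in the parentheses is at most $b/2$. ∎

### F. Proof of Lemma 7

The binary digits of $v$ show that $\xi_v\ge1/(2[v])$ and $1-\xi_v\ge1/(2[v+1])$. Hence $\sin\pi\xi_v\ge1/d_v$.

Write $\lambda=\sin^2\omega$, so that
$$1-a_v\lambda=\frac{\sin(\pi\xi_v-\omega)\sin(\pi\xi_v+\omega)}{\sin^2\pi\xi_v}.$$
We use the identity $\prod_{l=0}^{j-1}2\sin(\phi+\pi l/j)=2\sin j\phi$. The numbers $\xi_1,\dots,\xi_{n-1}$ are a permutation of $1/n,\dots,(n-1)/n$. The product in (9) therefore equals $(\sin n\omega/(n\sin\omega))^2$, which proves (9).

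Let $j$ be a power of two and $i\ge1$. On the block $ij\le v<(i+1)j$, the numbers $\xi_v$ run through $(\xi_i+l)/j$ for $0\le l<j$. The same identity gives
$$\prod_{ij\le v<(i+1)j}|1-a_v\lambda|=|1-a_i\sin^2j\omega|\le\max\big\{1,\ d_i^2\min\{1,j^2\lambda\}\big\}. \tag{15}$$

Choose $m\in[u,t]$ with $[m]=D$, so that $t-m<D$ and $m-u<D$. The binary expansion of $t-m$ splits $[m,t)$ into consecutive blocks of lengths $j_1>j_2>\cdots$. With $j_0=D$, the $l$th block has $d_i=j_{l-1}/j_l$. Its bound (15) equals
$$\max\{1,j_{l-1}^2\lambda\}\big/\max\{1,j_l^2\lambda\}.$$
These ratios telescope to at most $\max\{1,D^2\lambda\}$. The same argument, moving left from $m$, applies to $[u,m)$. This proves (10). ∎

### G. Proof of Lemma 8

We use induction on $n$, and call the programs in the guards *subprograms*. At most $2n/d$ cells have level $d$, and $\sum_d\gamma_d<93$. Hence $\sum_v(c_0+g_{d_v})\le n/40$. Each guard has total size at most $2g_d$, so
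$$\sum_vb_{d_v}\le\tau/40,\qquad \sum_{\text{subprograms}}j\le n/10. \tag{16}$$

**Part (i).** The number of rounds is at most $n+2(n/10)$. The weight $h_d$ increases with $d$ up to $h_n=n^2$. The residual is the product (9) times the residuals of the subprograms, which lie in $[0,1]$. This proves (i).

It follows that the subprograms of sizes at most $g$ in a guard have joint residual at most
$$G_g(\lambda):=\prod_{2\le j\le g}\min\{1,(j^2\lambda)^{-1}\}\le C(m)\,(1+g^2\lambda)^{-m} \tag{17}$$
for every fixed integer $m$, where $j$ runs over powers of two. To check the inequality, keep the $m$ largest $j$ if $g\ge2^{m+1}$. Otherwise $g^2\lambda\le4^{m+1}$ and the bound is immediate.

**Part (ii).** A round in the first guard of the program has entry gain at most its entry gain within its own subprogram.

Any other round is preceded by that entire guard, for which $g=c_0n$. By (10), its entry gain is at most
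$$(1+n^2\lambda)^5\,G_{c_0n}(\lambda)^2$$
times its entry gain within its subprogram, taken as $1$ for a core round. By (17), this factor is at most $1$ once $n^2\lambda\ge y_0$, for an absolute constant $y_0$.

Unrolling the recursion uses distinct powers of two $n'$. Every entry gain is therefore at most
$$\exp\Big(5\sum_{n':\,n'^2\lambda<y_0}n'^2\lambda\Big)\le e^{7y_0}=:C_0.$$
The last cell also has level $n$, so the same proof covers exit gains. The constant $C_0$ does not depend on the budgets.

**Part (iii), chains within a cell.** Fix a cell of level $d$ and drop the subscript $d$. Links between different subprograms of one guard are at most $C_0^2$. By induction, the chains within the left guard that end in the subprogram of size $j$ have total weight at most
$$\tau_j\prod_{j'}(1+C_0^2\tau_{j'})\le2\tau_j,$$
provided $\tau_0$ is small. The same holds for chains within the right guard that start in the subprogram of size $j$. Define
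$$R=\sup_{\lambda\in[0,1]}2C_0(1+h\lambda)\sum_j\tau_jG_{j/2}(\lambda)^2 .$$
By (11) and (17),
$$R\le\frac{C\sqrt b}{C_1}\sup_\lambda\sum_j\Big(\frac{j^2}{h}+\frac{j^2\lambda}{(1+j^2\lambda)^2}\Big).$$
The sum is bounded by an absolute constant, since $j$ runs over powers of two and $j^2\le h$. Fix $C_1$ so that $R\le\sqrt b\le1$.

There are three kinds of chain in the cell.

- Chains confined to one guard weigh at most $4\sum_j\tau_j\le8b$ in total.
- Chains containing the core round weigh at most $b(1+R)^2\le4b$.
- Chains that meet both guards but skip the core round weigh at most $R^2\le b$, because $|1-a_v\lambda|\le1+h\lambda$.

The total for the cell is at most $13b_d$.

**Part (iii), links between cells.** Measured within a cell of level $d$, an entry or exit gain is at most
$$C_0\max\{1,(1+h_d\lambda)^2G_{g_d}(\lambda)^2\}\le C\min\{(1+h_d\lambda)^2,\gamma_d^{-8}\}. \tag{18}$$

Consider a dyadic interval of cell indices with halves $J'=[m-D,m)$ and $J''=[m,m+D)$, where $[m]=D$. We claim that every link from a cell $v\in J'$ to a cell $v'\in J''$ is at most
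$$C\gamma_D^{-32}=C\sqrt{n/D}. \tag{19}$$

If $v'=v+1$, both cells have level at least $D$, and (18) suffices.

Otherwise, one of the cells $m-1,m$ lies strictly between them and has level $D$. By (10), the intermediate cells have squared residual at most $(1+D^2\lambda)^4G_{g_D}^2$. Each end cell contributes at most $C\gamma_D^{-8}(1+D^2\lambda)^2$. This follows from the first bound in (18) if its level is below $D$, and from the second otherwise. Finally, (17) gives $(1+D^2\lambda)^8G_{g_D}^2\le C\gamma_D^{-16}$. This proves (19).

**Part (iii), combining cells.** Let $Z(J)$ be the total weight of chains within the cells indexed by $J$. By (19),
$$Z(J'\cup J'')\le\big(Z(J')+Z(J'')\big)\Big(1+C\sqrt{n/D}\,\min\{Z(J'),Z(J'')\}\Big).$$

One of $m\pm D$ is an odd multiple of $2D$. In the half next to it, all levels are at most $2D$, and at most $6D/d$ cells have level $d$. The budgets $b_{d_v}$ in that half therefore sum to at most $C\tau D/n$.

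Induction on $|J|$ now gives
$$Z(J)\le13\sum_{v\in J}b_{d_v}\prod_{D<|J|}\big(1+C\tau\sqrt{D/n}\big),$$
where $D$ runs over powers of two and $\tau_0$ is small enough to keep the product at most $2$. With (16), the total weight is at most $26\tau/40\le\tau$.

**Part (iv).** Put $\Lambda=\log_2n+\sqrt N$. We prove
$$N\sum_r\rho_r\le B:=K_1n^2/\tau+K_2\Lambda n^2/\sqrt\tau$$
for suitable absolute constants $K_1,K_2$.

The definitions give $1/b_d\le n/(c_0\tau)$ and $d^4/(h_db_d)\le\gamma_ddn/(c_0\tau)$. They also give
$$\sum_v\frac{h_{d_v}}{\sqrt{b_{d_v}}}\le\frac{Cn^2}{\sqrt\tau}\sum_d(d/n)^{\frac12-\frac1{32}-\frac1{128}}\le\frac{Cn^2}{\sqrt\tau}. \tag{20}$$
By (8) and $a_v\le d_v^2\le h_{d_v}$, the core rounds cost at most $C(n^2/\tau+\Lambda n^2/\sqrt\tau)$.

A subprogram with budget $\tau j/n$ costs at most $(j/n)B$, by induction. By (16), all such subprograms cost at most $B/10$ together.

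A subprogram with the second budget in (11) costs at most
$$K_1C_1h_d/\sqrt{b_d}+K_2\Lambda\,j\sqrt{C_1h_d}\;b_d^{-1/4}.$$
A cell contains at most $2\Lambda$ subprograms, and their sizes sum to at most $4g_d\le\sqrt{h_d}$. Using $b_d\le\tau$ and (20), all subprograms of this kind cost at most $C(K_1+K_2\tau^{1/4})\Lambda n^2/\sqrt\tau$.

The constants $C$ here do not depend on $K_1$ or $K_2$. Choose $K_1$ large, then $K_2$ large, and then $\tau_0$ small. The three contributions then sum to at most $B$. ∎

### H. Proof of Theorem 9

Consider one program with budget $\tau$. Let $m$ and $m^+$ be the mean-squared errors at its start and end. Let $\nu$ be the empirical distribution of the eigenvalues of $A$, and let $y_t$ be the quantity $y$ of Lemma 6 in round $t$.

Unroll Lemma 6, and use Lemma 8(i)–(ii) with $4\le n^2\mu<16$. This gives
$$y_t\le C_0m+17+\sum_{u<t}\hat b_uy_uH(u,t),\qquad m^+\le\frac m{16}+C_0\sum_t\hat b_ty_t .$$
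Repeated substitution in the first inequality bounds $\sum_t\hat b_ty_t$ by $C_0m+17$ times the total weight of all chains. By Lemma 8(iii),
$$m^+\le m/16+C_0\tau(C_0m+17).$$

Take $c_1=\min\{\tau_0,1/(24C_0^2)\}$. The initial error is at most $1$. If the error before program $i$ is at most $4^{1-i}$, the error after it is at most $4^{-i}/4+18C_0^2c_14^{-i}\le4^{-i}$. The scheme is therefore $\epsilon$-accurate.

The number of rounds follows from Lemma 8(i). The bounds of Lemma 8(iv) grow geometrically in $i$, and their sum gives $\mathcal E\le C\mathcal E^*$. ∎
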